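\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}

\title{One-Pass Spectral Clustering for Multiple Sparse Networks:\\ At Fixed Contrast, Linear Memory Needs Degree $\Theta(\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communities shared by many sparse networks on $n$ nodes can be recovered from the sum of their adjacency matrices once the aggregate degree $d$ diverges. Storing this sum takes at least order $n\log n$ bits, and the standard ways of reducing the memory to $O(n)$ bits need $d$ of order $\log n$. We determine the trade-off, up to the constant in an exponent, when the networks are read once and only $M$ bits are carried from one network to the next.

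We consider stochastic and degree-corrected block models with a fixed number of communities of comparable sizes, degree parameters bounded below, and bounded expected degree in each network. The connectivity matrices are unknown and may vary with time, but they are associative with a fixed contrast. For these models we give a polynomial-time spectral method that is consistent whenever $d\to\infty$ and has $M=O(n+e^{-cd}\,n\log n)$. Conversely, in the symmetric model with sufficiently weak individual networks, every one-pass algorithm that beats random guessing by a constant needs $M=\Omega(n+e^{-Cd}\,n\log n)$, whatever its running time. Hence aggregate degree of order $\log\log n$ is necessary and sufficient for linear memory over this class of models.
\end{abstract}

\section{Introduction}
Network data often come as a long sequence of graphs on one set of nodes. Call records, contact traces and transaction logs are examples. Each graph in the sequence may be so sparse that it reveals nothing about the community structure, which becomes visible only when many graphs are combined.

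Bhattacharyya and Chatterjee \cite{BC18} studied the simplest way of combining them. They add the $T$ adjacency matrices, remove the nodes of high degree and apply spectral clustering. Let $\alpha$ be the largest connection probability, and call $d=Tn\alpha$ the \emph{aggregate degree}. For associative block models with a fixed contrast, their method is consistent as soon as $d\to\infty$, whereas matrix Bernstein bounds would require $d\gtrsim\log n$. Later work has treated non-associative networks \cite{BC20,LL23}, minimax error rates \cite{PC16,CLM22}, and statistical and computational thresholds \cite{LZZ24,GHL26}. All of these papers assume that the data, or at least their aggregate, can be stored.

A main argument for spectral methods in \cite{BC18} is that they scale to large time-evolving networks. When the graphs arrive one after another, scalability depends on what has to be remembered. The memberships take $O(n)$ bits. The summed graph takes order $n\log n$ bits even when $d$ is bounded, because each edge has to be named. We ask whether the degree condition of \cite{BC18} survives when the memory is comparable with the size of the answer.

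There are two standard ways of saving memory. The first is to store and cluster only the part of the graph attached to a fraction of order $1/d$ of the nodes, which takes order $n\log n/d$ bits. Yun, Lelarge and Proutiere \cite{YLP14} obtained a trade-off of this form for a single graph whose columns arrive one at a time. Their memory is linear when the degree is $\omega(\log n)$, and they left the optimal memory requirement open. The second is to run the power method with fresh data in each iteration \cite{MCJ13,MMM18}. A random start has correlation $n^{-1/2}$ with the communities, so this takes order $\log n$ iterations. In Gaussian models this logarithm is known to be unavoidable for Oja's algorithm \cite{Dey26} and, up to a factor $\log\log n$, for the number of rounds of $n^{2-\Omega(1)}$ linear measurements \cite{KW23}. Thus both approaches bring back the condition $d\gtrsim\log n$ that \cite{BC18} had removed.

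The lower bounds that we know of do not decide the question. Those of Kapralov and Krachun \cite{KK19} and Fei, Minzer and Wang \cite{FMW25} for planted cuts concern memory of order at most $n$. The $n\log n$ bounds of Sun and Woodruff \cite{SW15} concern exact properties of worst-case graphs. Recent bounds for planted structures \cite{GHPS26} are stated up to logarithmic factors, and here the whole question lies within one such factor.

We show that neither $d\to\infty$ nor $d\asymp\log n$ is the right condition. The memory requirement decreases \emph{exponentially} in $d$, and it becomes linear when $d$ is of order $\log\log n$.

\subsection{Contribution of our work}
Memory always means the number of bits carried from one network to the next. The number $K$ of communities and the contrast are fixed throughout.
\begin{itemize}
\item[(a)] We give a one-pass, polynomial-time spectral method that is consistent when $d\to\infty$ and uses $O(n+e^{-cd}n\log n)$ bits (Theorem \ref{thm:upper}). It applies to stochastic and degree-corrected block models with unknown, time-varying, associative connectivity matrices. We assume communities of comparable sizes, degree parameters bounded below, and bounded expected degree in each network.
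\item[(b)] In the symmetric model, suppose that the within- and between-community probabilities of each network differ by at most $1/(4n)$. Then every one-pass algorithm needs $\Omega(n+e^{-Cd}n\log n)$ bits to beat random guessing by a constant (Theorem \ref{thm:lower} and Corollary \ref{cor:main}). No computational conjecture is used. With $p$ passes and linear memory, $p(1+d)$ must still be at least of order $\log\log n/\log\log\log n$.
\item[(c)] In the time-homogeneous symmetric model with $d\gg\log\log n$, one pass and $O(n\log d)$ bits attain the error exponent of unrestricted algorithms (Theorem \ref{thm:rate}).
\end{itemize}
The constants $c$ and $C$ in (a) and (b) do not match. To our knowledge, neither bound was known before.

The method contracts the graph before it sums. It grows disjoint cells around a small set of roots. The members of a cell are only weakly correlated with their root, but the cells grow faster than this correlation decays, as in the theorem of Kesten and Stigum \cite{KS66}. The graph between the cells is then both small and informative. Growing exponentially large components also appears, for noiseless parity constraints, in the analysis of \cite{KK19}. Our final amplification is a rounded version of the block power method \cite{MCJ13}.

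The lower bound shows that a constant amount of aggregate degree multiplies the information about the memberships by at most a constant, and adds at most $O(M/\log n)$ to it. The proof exposes edges in random order, as in Radhakrishnan's proof of Bregman's theorem \cite{Rad97}, and applies Pinsker's inequality sequentially, as in Marton's transportation method \cite{Mar96}.

\subsection{Structure of the paper}
Section \ref{sec:alg} contains the models and the algorithm. Section \ref{sec:theory} states and proves the results. Section \ref{sec:concl} lists some open questions. A routine concentration lemma is proved in the Appendix.

\section{Community Detection Algorithms}\label{sec:alg}
We observe symmetric binary matrices $A^{(1)},\dots,A^{(T)}$ of size $n\times n$ with zero diagonals, which we call \emph{layers}. Given the memberships, the entries $A^{(t)}_{ij}$ with $i<j$ and $t\le T$ are independent.

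\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral norm, the Frobenius norm and the largest absolute entry. Its $K$th largest singular value is $\sigma_K$, and $V_{i*}$ is the $i$th row of $V$. The matrix $\rd(V)$ is obtained by rounding each entry of $V$ up or down to an integer, independently and without bias. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. For $z,\hat z\in[K]^n$, let
\[
\err(\hat z,z)=\min_{\sigma}\frac1n\#\{i:\hat z_i\ne\sigma(z_i)\},
\]
where $\sigma$ ranges over the permutations of $[K]$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Dynamic Stochastic Block Model}
In the dynamic stochastic block model (DSBM) of \cite{BC18}, node $i$ has a membership $z_i\in[K]$, and $\pr(A^{(t)}_{ij}=1\mid z)=B^{(t)}_{z_iz_j}$. In the \emph{symmetric DSBM} the $z_i$ are independent and uniform, and $B^{(t)}$ has diagonal entries $a_t$ and off-diagonal entries $b_t$, where $0\le b_t\le a_t\le1/2$.

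\subsection{Dynamic Degree Corrected Block Model}
The dynamic degree corrected block model (DDCBM) has
\[
\pr(A^{(t)}_{ij}=1\mid z)=\psi_i\psi_jB^{(t)}_{z_iz_j}=(\Psi B^{(t)}\Psi^\top)_{ij},
\qquad \Psi_{ia}:=\psi_i\mathbf 1\{z_i=a\}.
\]
The DSBM is the case $\psi\equiv1$. For fixed $K\ge2$ and fixed $\lambda,\kappa\in(0,1]$, we assume the following.
\begin{itemize}
\item[(A1)] Each $B^{(t)}$ has entries at most $\alpha$ and smallest eigenvalue at least $\lambda\alpha$.
\item[(A2)] Each community has at least $\kappa n$ nodes, and $\kappa\le\psi_i\le1$ for all $i$.
\item[(A3)] $n\alpha\le1/\kappa$.
\end{itemize}
Condition (A1) is the associativity assumption of \cite{BC18}, and we call $\lambda$ the \emph{contrast}. By (A2), the diagonal matrix $\Psi^\top\Psi/n$ has entries in $[\kappa^3,1]$. Recall that $d=Tn\alpha$.

\subsection{Algorithms with Bounded Memory}
A \emph{one-pass algorithm with $M$ bits} has states $S_t\in\{0,1\}^M$. The state $S_0$ is fixed, $S_t$ is a function of $(t,S_{t-1},A^{(t)})$, and the output is a function of $S_T$. All these functions may depend on a common random seed. With $p$ passes, the sequence of layers is read $p$ times in the same order. The working space used to evaluate the functions is not counted, either in the upper or in the lower bound.

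\subsection{Spectral Clustering for Sum of Contracted Adjacency Matrices}
The algorithm knows $K,\lambda,\kappa,\alpha$ and $T$, but not $\psi$ or the $B^{(t)}$. A \emph{batch of weight} $w\ge1/\kappa$ consists of the next $\lceil w/(n\alpha)\rceil$ layers, so it uses at most $2w$ of the aggregate degree. We write $A=\sum_tA^{(t)}$ and $\bar B=n\sum_tB^{(t)}$ for the sums over the current batch. Then
\begin{equation}\label{eq:batch}
\E A_{ij}=\frac{(\Psi\bar B\Psi^\top)_{ij}}{n}\le\frac{2w}n\quad(i\ne j),
\qquad \lambda wI_K\preceq\bar B\preceq2KwI_K .
\end{equation}
The matrix $A$ is never stored in full. We use the constants
\[
\beta=\frac{\lambda\kappa^3}8,\qquad \Delta=\frac{2^{12}}{\beta^6},\qquad \tau=\frac{\lambda}{6K^2\sqrt\Delta},
\]
and, for an integer depth $J$, the parameters
\[
k=\lfloor n(8\Delta)^{-J}\rfloor,\qquad \ell=(16\Delta/\beta)^J,\qquad \tilde d=\frac{2\Delta k\ell^2}{n},\qquad g=\lfloor\sqrt J\rfloor .
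\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1:} Spectral Clustering of the Contracted Sum\\
\textbf{Input:} The stream $A^{(1)},\dots,A^{(T)}$; the depth $J$.\\
\textbf{Output:} Memberships $\hat z$.
\begin{enumerate}
\item Choose $k$ distinct nodes uniformly at random. Let the cells $W_1,\dots,W_k$ be the corresponding singletons, and let $W$ always denote the union of the current cells.
\item Repeat $J$ times. Read a batch of weight $\Delta$. Replace each $W_c$ by the set of nodes outside $W$ that have exactly one edge to $W$ in the batch, this edge ending in $W_c$. After the last repetition, empty all cells with more than $\ell$ nodes.
\item Read a batch of weight $\Delta$. For $c\ne c'$ put $\tilde A_{cc'}=1$ if it has an edge between $W_c$ and $W_{c'}$, and set all other entries of $\tilde A$ to zero. Zero out the rows and columns whose sum exceeds $2\tilde d$. Let $U\in\R^{k\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of the result.
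\item Zero out the rows of $U$ with norm above $K\ell/\sqrt n$. Let $X_{i*}=\sqrt{n/\ell}\,U_{c*}$ for $i\in W_c$, and $X_{i*}=0$ for $i\notin W$. Put $V=\rd(X)$ and $s=\ell^{-1/2}$. Discard the cells.
\item While $s\le\Delta^{-1/2}$, read a batch of weight $\Delta$, accumulate $AV$, and update
\[
V\leftarrow\rd\Big(\tfrac{\sqrt\lambda}{8}\,s\,AV\,(V^\top AV/n)^{-1/2}\Big),\qquad s\leftarrow2s .
\]
\item Sample $\lceil\sqrt g\rceil$ nodes independently and uniformly. Read a batch of weight $g$ and compute their rows of $AV$, normalized to unit length. Choose as \emph{anchors} a maximal subset whose normalized rows are at pairwise distance more than $\tau/2$.
\item Split $[n]$ into $g$ groups of size at most $\lceil n/g\rceil$. For each group, read a new batch of weight $g$ and compute the normalized rows of $AV$ for the group and for the anchors. Label each node of the group by its nearest anchor.
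\end{enumerate}
}}
\medskip

Step 5 is repeated at most $1+\frac12\log_2\ell=O(J)$ times. So the algorithm uses aggregate degree at most $C_0J$, for some $C_0=C_0(K,\lambda,\kappa)$. We take
\begin{equation}\label{eq:J}
J=\min\big\{\lfloor d/C_0\rfloor,\ \lceil\log_2\log n\rceil\big\}.
\end{equation}
If a step is undefined, or the memory bound of Theorem \ref{thm:upper} is about to be exceeded, the algorithm stops and returns arbitrary labels.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Consistency of the Labels $\hat z$ under DSBM and DDCBM}

\begin{thm}\label{thm:upper}
Fix $K,\lambda$ and $\kappa$. There are constants $c,C>0$ with the following property. Suppose that the layers follow a DDCBM satisfying (A1)--(A3), and that $d=Tn\alpha\to\infty$. Then Algorithm 1 makes one pass, runs in polynomial time, uses at most
\[
Cn\,\big(1+e^{-cd}\log n\big)
\]
bits, and satisfies $\err(\hat z,z)\to0$ in probability. In particular, $2Cn$ bits suffice when $d\ge c^{-1}\log\log n$.
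\end{thm}

\begin{rem}
The degree condition is that of \cite{BC18} for fixed $K$ and $\lambda$. Unlike \cite{BC18}, we do not allow $\lambda\to0$, growing $K$, or arbitrarily small $\psi_i$. The proof uses associativity only through \eqref{eq:batch}. Individual layers may therefore be uninformative, provided that the batch sums satisfy \eqref{eq:batch}.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:upper}}
In this subsection constants depend only on $K,\lambda,\kappa$, and $n$ is large. By \eqref{eq:J} we have $J\to\infty$, while $\ell$, $\tilde d$ and $n/k$ are bounded by powers of $\log n$. For $V\in\R^{n\times K}$ put
\[
\Sigma(V)=\Psi^\top V/n .
\]
We call an integer matrix $V$ \emph{tame} if $\|V\|_F\le3K\sqrt n$ and $\|V\|_{\max}\le n^{1/100}$. The proof rests on four lemmas. The first says that contraction gives a starting point of quality $e^{-O(J)}$, where a random start would give $n^{-1/2}$.

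\begin{lem}\label{lem:start}
With high probability, at most $n2^{-J}$ of the edges read in Steps 2 and 3 touch the current cells, and the matrix $V$ of Step 4 satisfies
\[
\|V\|_F\le3K\sqrt n,\qquad\|V\|_{\max}\le K\sqrt\ell+1,\qquad\sigma_K(\Sigma(V))\ge\ell^{-1/2}.
\]
\end{lem}

\begin{lem}\label{lem:conc}
Fix a tame $V$ and a set $\mathcal I\subset[n]$, and put $\Sigma=\Sigma(V)$. For a batch of weight $w\le\log n$, the following hold with probability $1-O(n^{-1/4})$.
\begin{itemize}
\item[(i)] $\|V^\top AV/n-\Sigma^\top\bar B\Sigma\|\le n^{-1/3}$ and $\|\Sigma(AV)-(\Psi^\top\Psi/n)\bar B\Sigma\|\le n^{-1/3}$.
\item[(ii)] $\|AV-\Psi\bar B\Sigma\|_F\le2\sqrt w\,\|V\|_F+n^{2/5}$.
\item[(iii)] The row sums of $A$ are at most $\log^2n$, and $\sum_{i\in\mathcal I}\sum_jA_{ij}\|V_{j*}\|_1\le Cw|\mathcal I|+n$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:double}
Let $V$ be tame, with $\sigma_K(\Sigma(V))\ge s$ and $n^{-1/10}\le s\le\Delta^{-1/2}$. With probability $1-O(n^{-1/4})$, one repetition of Step 5 produces a matrix $V'$ with
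\[
\|V'\|_F\le3K\sqrt n,\qquad\|V'\|_{\max}\le\|V\|_{\max}\log^3n,\qquad\sigma_K(\Sigma(V'))\ge2s .
\]
\end{lem}

\begin{lem}\label{lem:label}
If $V$ is tame and $\sigma_K(\Sigma(V))\ge\Delta^{-1/2}$, then Steps 6 and 7 give $\err(\hat z,z)\to0$ in probability, uniformly in $V$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Given $z$, each batch is independent of everything computed before it. So we can apply Lemma \ref{lem:start} and then, conditionally on the past, apply Lemma \ref{lem:double} to each of the $O(\log\log n)$ repetitions of Step 5. Throughout, $\|V\|_{\max}\le\exp(O((\log\log n)^2))$, so $V$ remains tame. When the loop ends, $\sigma_K(\Sigma(V))\ge s>\Delta^{-1/2}$, and Lemma \ref{lem:label} gives consistency.

In Steps 1--3 it is enough to store the cells and the edges of the current batch that touch them. Every member of a cell is a root or an endpoint of an edge counted in Lemma \ref{lem:start}. So these steps take $O(n2^{-J}\log n)$ bits.

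In Steps 5--7 we store $V$, the anchors, the labels, and the partial sums of the rows $\mathcal I$ of $AV$ that are being computed. In each case $w|\mathcal I|=O(n)$. By tameness and Lemma \ref{lem:conc}(iii), the entries of $V$ and of the partial sums are integers whose absolute values add up to $O(n)$. They take $O(n)$ bits in a unary code. Finally, \eqref{eq:J} gives $2^{-J}\log n\le1+2^{1-d/C_0}\log n$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:start}}
We use the following case of Le, Levina and Vershynin \cite[Theorem 1.1]{LLV17}, which extends a bound of Feige and Ofek \cite{FO05}. Let $\tilde A$ be the adjacency matrix of a graph on $k$ nodes with independent edges of probability at most $\tilde d/k$, where $\tilde d\ge1$. With probability at least $1-1/k$, every matrix $\tilde A'$ that is obtained by zeroing the rows and columns of at most $10k/\tilde d$ nodes, and has row sums at most $2\tilde d$, satisfies
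\begin{equation}\label{eq:llv}
\|\tilde A'-\E\tilde A\|\le C\tilde d^{\,1/2}.
\end{equation}

\emph{Size of the cells.} Let $W^{(j)}_c$ be the cells after $j$ repetitions, and let $W^{(j)}$ be their union. For $j\le J+1$, let $m_j$ count the edges of the $j$th batch that touch $W^{(j-1)}$. Then $|W^{(j)}|\le m_j$ for $j\le J$, and the conditional mean of $m_j$ is at most $2\Delta|W^{(j-1)}|$. So $\E m_j\le k(2\Delta)^j$, and $\E\sum_jm_j\le4\Delta n4^{-J}$. By Markov's inequality, $\sum_jm_j\le n2^{-J}$ with high probability. This is the first claim.

Given the past, different nodes outside $W^{(j)}$ choose their cells independently. Hence the conditional second moment of $|W_c^{(j+1)}|$ is at most
\[
(2\Delta|W_c^{(j)}|)^2+2\Delta|W_c^{(j)}|\le8\Delta^2|W_c^{(j)}|^2 .
\]
The expected number of nodes in cells larger than $\ell$ is therefore at most $k(8\Delta^2)^J/\ell=2^{-J}k(\beta\Delta)^J$. With high probability, Step 2 discards at most $k(\beta\Delta)^J$ nodes at its end.

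\emph{Composition of the cells.} Let $\Theta_j\in\R^{k\times K}$ have rows $\sum_{i\in W_c^{(j)}}\Psi_{i*}$, and put $N_j=\Theta_0^\top\Theta_j$. With high probability, the diagonal matrix $N_0$ has entries at least $\kappa^3k/2$.

Condition on a past with $|W^{(j)}|\le n2^{-J}$. For $i\notin W^{(j)}$, let $q_i$ be the probability that $i$ has no edge to $W^{(j)}$ in the next batch. Then $q_i\ge1-2\Delta2^{-J}\ge1/2$. A particular edge of probability $P\le\alpha$ is the only edge from $i$ to $W^{(j)}$ with probability $q_iP/(1-P)$. Hence
\[
\pr\big(i\in W_c^{(j+1)}\big)=(1+O(\alpha))\,\frac{q_i}{n}\,(\Theta_j\bar B\Psi^\top)_{ci}.
\]
Since $n\alpha=O(1)$, it follows that
\[
\E N_{j+1}=N_j\bar BQ+O(1),\qquad Q:=\frac1n\sum_{i\notin W^{(j)}}q_i\Psi_{i*}^\top\Psi_{i*}\succeq\frac{\kappa^3}4I_K .
\]
Also, $N_{j+1}$ is a sum of at most $n$ independent matrices of norm at most one. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$,
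\[
\sigma_K(N_{j+1})\ge2\beta\Delta\,\sigma_K(N_j)-n^{2/3}.
\]
As $k=n^{1-o(1)}$, induction gives $\sigma_K(N_J)\ge\frac12\kappa^3k(\frac32\beta\Delta)^J\ge2k(\beta\Delta)^J$.

Let $\Theta$ be the matrix of the final cells. Discarding one node changes $N_J$ by at most one in norm, and $\|\Theta_0\|\le\sqrt k$. So with high probability
\begin{equation}\label{eq:theta}
\sigma_K(\Theta)\ge\sqrt k\,(\beta\Delta)^J .
\end{equation}

\emph{The contracted graph.} Condition on final cells that satisfy \eqref{eq:theta}, and put $\tilde P=\Theta\bar B\Theta^\top/n$. The entries of $\tilde P$ are at most $\tilde d/k$. Its $K$th eigenvalue $\gamma$ is at least $\lambda\Delta k(\beta\Delta)^{2J}/n$. Therefore
\begin{equation}\label{eq:snr}
\frac{\gamma^2}{\tilde d}\ge\frac{\lambda^2\Delta}2\cdot\frac kn\cdot\frac{(\beta\Delta)^{4J}}{\ell^2}
\ge\frac{\lambda^2\Delta}4\Big(\frac{\beta^6\Delta}{2^{11}}\Big)^J\ge2^J .
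\end{equation}
Since $\gamma\le\|\tilde P\|\le\tilde d$, both $\gamma$ and $\tilde d$ are at least $2^J$.

The cells are disjoint, so the edges of $\tilde A$ are independent. For $c\ne c'$ we have $\tilde P_{cc'}-\tilde P_{cc'}^2\le\E\tilde A_{cc'}\le\tilde P_{cc'}$, and thus $\|\E\tilde A-\tilde P\|\le(\tilde d^{\,2}+\tilde d)/k=o(1)$. A row sum exceeds $2\tilde d$ with probability at most $e^{-\tilde d/3}$. By Markov's inequality, at most $10k/\tilde d$ rows are zeroed with high probability. So \eqref{eq:llv} and \eqref{eq:snr} show that the trimmed matrix is within $o(\gamma)$ of $\tilde P$. Weyl's inequality then gives $U^\top\tilde PU\succeq\frac\gamma2I_K$, and hence
\[
\sigma_K(\Theta^\top U)^2\ge\frac{n\gamma}{4K\Delta}\ge16n .
\]

The rows of $\Theta$ have norm at most $\ell$. Since $\|U\|_F^2=K$, the norms of the rows of $U$ removed in Step 4 add up to at most $\sqrt n/\ell$. So their removal changes $\Theta^\top U$ by at most $\sqrt n$. Thus $\Sigma(X)=\Theta^\top U/\sqrt{n\ell}$ has $\sigma_K\ge3\ell^{-1/2}$. Moreover, $\|X\|_F^2\le Kn$ and $\|X\|_{\max}\le K\sqrt\ell$. Rounding changes each entry by at most one, and it changes $\Sigma$ by at most $n^{-1/3}$ with probability $1-O(n^{-1/3})$. \qed

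\subsubsection{Proofs of Lemmas \ref{lem:double} and \ref{lem:label}}
\begin{proof}[Proof of Lemma \ref{lem:double}]
We work on the event of Lemma \ref{lem:conc}. Put $\Sigma=\Sigma(V)$, $\Omega=V^\top AV/n$ and $R=\frac{\sqrt\lambda}8s\,\Omega^{-1/2}$, so that $V'=\rd(AVR)$. We have $\Sigma^\top\bar B\Sigma\succeq\lambda\Delta s^2I_K$ and $n^{-1/3}=o(s^2)$. So by (i), all singular values of $\bar B^{1/2}\Sigma\Omega^{-1/2}$ are $1+o(1)$. Consequently, up to factors $1+o(1)$,
\[
\|R\|\le\frac1{8\sqrt\Delta},\qquad
\frac{\lambda\sqrt\Delta}8s\le\sigma_K(\bar B\Sigma R)\le\|\bar B\Sigma R\|\le\frac{\sqrt{2K\Delta}}8s .
\]
With probability $1-O(n^{-1/3})$, rounding changes $\Sigma(AVR)$ by at most $n^{-1/3}$. By (i),
\[
\sigma_K(\Sigma(V'))\ge\kappa^3\sigma_K(\bar B\Sigma R)-2n^{-1/3}\ge(1-o(1))\beta\sqrt\Delta\,s\ge2s .
\]
By (ii) and $s\le\Delta^{-1/2}$,
\[
\|V'\|_F\le\|\Psi\bar B\Sigma R\|_F+\|AV-\Psi\bar B\Sigma\|_F\|R\|+\sqrt{Kn}
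\le\big(\tfrac14+\tfrac34+1+o(1)\big)K\sqrt n .
\]
The bound on $\|V'\|_{\max}$ follows from (iii) and $\|R\|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:label}]
Consider any batch of weight $g$, and put $F=\bar B\Sigma(V)/g$. Since $\|\Sigma(V)\|\le3K$, the singular values of $F$ lie in $[\lambda\Delta^{-1/2},6K^2]$. Hence its normalized rows $f_1,\dots,f_K$ are at pairwise distance at least $\sigma_K(F)/\|F\|\ge\tau$.

Call node $i$ \emph{good} for this batch if its normalized row of $AV$ is at distance less than $\tau/4$ from $f_{z_i}$. By \eqref{eq:batch}, $\E\|(AV)_{i*}-g\psi_iF_{z_i*}\|^2=O(g)$, while $\|g\psi_iF_{z_i*}\|\ge\kappa\lambda\Delta^{-1/2}g$. So each node is good with probability $1-O(1/g)$.

With high probability, all nodes sampled in Step 6 are good and every community is represented among them. In that case there is exactly one anchor in each community. In Step 7, a node is labelled correctly if it and the $K$ anchors are good for its batch. So the expected proportion of errors is $O(1/g)$, which tends to zero.
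\end{proof}

\subsection{Lower Bound on the Memory under DSBM}
In this subsection constants depend only on $K$.

\begin{thm}\label{thm:lower}
Consider the symmetric DSBM with $K\ge2$ and $n(a_t-b_t)\le1/4$ for all $t$. Put $\Lambda=n\sum_t(a_t-b_t)$. There is a constant $C$ such that the following hold for all $n\ge C$ and $M\ge n$.
\begin{itemize}
\item[(a)] Every one-pass algorithm with $M$ bits has
\[
\E\err(\hat z,z)\ge1-\frac1K-C\,(12K)^{4\Lambda}\sqrt{\frac M{n\log n}} .
\]
\item[(b)] If $L:=\log(n\log n/M)\ge1$, then every $p$-pass algorithm with $M$ bits has
\[
\E\err(\hat z,z)\ge1-\frac1K-(CL)^{p(4\Lambda+1)}e^{-L/2}.
\]
\end{itemize}
The algorithm may know all the parameters and may use unlimited computation.
\end{thm}

\begin{cor}\label{cor:main}
Fix $K\ge2$ and $\lambda\in(0,1]$. Consider the symmetric DSBM with $a_t=\alpha$, $b_t=(1-\lambda)\alpha$ and $\lambda n\alpha\le1/4$. There are positive constants $c_1,C_1,C_2$, depending on $K$ and $\lambda$, such that the following hold.
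\begin{itemize}
\item[(a)] If $d\to\infty$, one pass and $C_1n(1+e^{-c_1d}\log n)$ bits suffice for consistency.
\item[(b)] For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$, a one-pass algorithm with $\E\err\le1-1/K-\eta$ needs at least $c_\eta n(1+e^{-C_2d}\log n)$ bits.
\end{itemize}
In particular, $O(n)$ bits suffice for consistency if $d\ge c_1^{-1}\log\log n$. If $d\le(2C_2)^{-1}\log\log n$, every one-pass algorithm with $O(n)$ bits has $\E\err\to1-1/K$.
\end{cor}

\begin{rem}
Some restriction on the individual layers is needed, because an algorithm sees a whole layer at once. A single layer above the detectability threshold would let it beat random guessing. Part (b) of the theorem shows that, for bounded $\Lambda$, no algorithm with $o(n\log n)$ bits and boundedly many passes beats random guessing.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:lower}}
We identify $[K]$ with $\Z_K$. We may fix the seed of the algorithm, since the bounds concern an expectation.

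For a fixed $\hat z$, Hoeffding's lemma and a union bound give $\log\E\exp\{sn(1-1/K-\err)\}\le\log K!+ns^2/8$ for $s>0$. The Donsker--Varadhan inequality, optimized over $s$, then shows that every estimator satisfies
\begin{equation}\label{eq:dv}
\E\err(\hat z,z)\ge1-\frac1K-\sqrt{\frac{I(z;\hat z)+\log K!}{2n}} .
\end{equation}
It remains to bound the mutual information.

We first give the algorithm more informative data. Let $q_t=(a_t-b_t)/(1-b_t)$, so that $q_t\le2(a_t-b_t)\le1/(2n)$. Let $G_t\sim G(n,q_t)$ and $G_t'\sim G(n,b_t)$ be independent of each other and of $z$. Then $A^{(t)}$ has the law of the union of $G'_t$ with those edges $uv\in G_t$ for which $z_u=z_v$.

Split the layers greedily into maximal consecutive \emph{blocks} with $\sum q_t\le1/(2n)$. The sum over two consecutive blocks exceeds $1/(2n)$, so the number of blocks is $r\le8\Lambda+1$. For one block, put
\begin{equation}\label{eq:X}
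G=\bigcup_tG_t,\qquad X=\big(G,\ (z_u-z_v)_{uv\in G,\,u<v}\big).
\end{equation}
Here $G\sim G(n,q)$ with $q\le1/(2n)$, and $G$ is independent of $z$. The layers of the block can be generated from $X$ using auxiliary randomness that is independent of everything else.

Let $e(c)$ be the number of edges of a component $c$ of $G$, and let $c(v)$ be the component of $v$. Then $e(c(v))$ is stochastically dominated by the number of descendants in a branching process with $\mathrm{Binomial}(n,q)$ offspring. So, for some $c_0>0$,
\begin{equation}\label{eq:sub}
\E\,e(c(v))\le1,\qquad\pr\big(e(c(v))\ge h\big)\le Ce^{-c_0h}.
\end{equation}
The \emph{root} of a component is its smallest node. For $h\ge1$, let $\cO_h$ be the set of roots of the components with at least $h$ edges. Given $X$, the labels of all the roots are independent and uniform, and they determine $z$.

The main estimate is the next lemma. It says that a short description of a block is informative in only two ways. It can name edges, at a cost of order $\log n$ bits each, or it can exploit what is known about the roots.

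\begin{lem}\label{lem:key}
Let $X$ be as in \eqref{eq:X}, and let $\Pi$ be any finitely valued random variable, jointly distributed with $(z,G)$, with $I(G;\Pi)\le M'$. Then
\[
I(z;X)-I(z;X\mid\Pi)\le3(K-1)\sum_{h\ge1}I(z_{\cO_h};\Pi\mid X)+C\,\frac{M'+n}{\log n}.
\]
\end{lem}

\begin{lem}\label{lem:fresh}
If $G$ is independent of $(z,S)$, then $\sum_{h\ge1}I(z_{\cO_h};S\mid X)\le4I(z;S)$ for large $n$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $S$ and $S'$ be the states before and after a block, and put $\Pi=(S,S')$. Then $G$ is independent of $(z,S)$, so $I(G;\Pi)\le H(S')\le M$. Also, $S'$ is independent of $z$ given $(X,S)$, and $X$ is independent of $S$ given $z$. Therefore
\[
I(z;S'\mid S)=I(z;X\mid S)-I(z;X\mid\Pi)\le I(z;X)-I(z;X\mid\Pi),
\]
and $I(z_{\cO_h};\Pi\mid X)=I(z_{\cO_h};S\mid X)$. The two lemmas give
\begin{equation}\label{eq:rec}
I(z;S')\le I(z;S)+I(z;S'\mid S)\le12K\,I(z;S)+\frac{CM}{\log n}.
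\end{equation}
After $r$ blocks, $I(z;\hat z)\le C(12K)^{8\Lambda+1}M/\log n$. Now apply \eqref{eq:dv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $X_1,\dots,X_r$ be the data of the blocks. Record the state at the end of every visit to a block, and let $\Pi$ be the list recorded up to some time. It has at most $prM$ bits. Its conditional law factorizes as
\[
\pr(\Pi=\pi\mid z,X_1,\dots,X_r)=\prod_j\phi_j(X_j,\pi).
\]
Here $\phi_j$ is the probability, over the auxiliary randomness of block $j$, that each recorded visit to that block turns the recorded entry state into the recorded exit state. The product is a probability law in $\pi$ for arbitrary inputs, even if they come from different label vectors. Define
\[
u_j(z,\pi)=\E[\phi_j(X_j,\pi)\mid z],\qquad v_j(\pi)=\E\phi_j(X_j,\pi),\qquad
F_j=\E\log\frac{u_j(z,\Pi)}{v_j(\Pi)},\qquad F=\sum_jF_j .
\]
Then
\begin{equation}\label{eq:gibbs}
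I(z;\Pi)\le F,\qquad F_j\ge0,\qquad I(z;\Pi\mid X_j)\le F-F_j,\qquad I(z;X_j\mid\Pi)\le I(z;X_j)-F_j .
\end{equation}
Each of these is the nonnegativity of a relative entropy. For the first three, compare the laws of $\Pi$, of $\Pi$ given $z$, and of $\Pi$ given $X_j$ with $\prod_iv_i$, with $v_j\prod_{i\ne j}u_i$, and with $\phi_j\prod_{i\ne j}v_i$, respectively. For the last, note that $X_j$ has law $\pr(\cdot\mid z)\phi_j/u_j$ given $(z,\Pi)$, and compare its law given $\Pi$ with $\pr(\cdot)\phi_j/v_j$.

For block $j$, \eqref{eq:sub} and \eqref{eq:gibbs} give $I(z_{\cO_h};\Pi\mid X_j)\le\min\{F-F_j,\,Cne^{-c_0h}\}$. Use the first bound for $h\le L/c_0$ and the second for larger $h$. Since $M/\log n=ne^{-L}$, Lemma \ref{lem:key} and the last inequality in \eqref{eq:gibbs} give
\[
F_j\le CL(F-F_j)+Cpr\,ne^{-L}.
\]
A visit to block $j$ leaves $F-F_j$ unchanged, and this quantity is at most the previous value of $F$. So each visit replaces $F$ by at most $(1+CL)F+Cpr\,ne^{-L}$. Initially $F=0$, and there are $pr$ visits. Hence $I(z;\hat z)\le(C'L)^{pr}ne^{-L}$, and \eqref{eq:dv} finishes the proof.
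\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For small enough $\kappa$, (A1)--(A3) hold with high probability, so Theorem \ref{thm:upper} gives (a). For (b), \eqref{eq:dv} and $I(z;\hat z)\le M$ give $M\ge\eta^2n$ for large $n$. Theorem \ref{thm:lower}(a), with $\Lambda=\lambda d$ and the memory padded to $\max(M,n)$, gives $\max(M,n)\ge(\eta/C)^2(12K)^{-8\lambda d}n\log n$. These two bounds imply (b).
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:key}}
Let $\mathbf d=(d_u)$ be the degree sequence of $G$, and let $m$ be its number of edges, so that $\E m\le n/4$. List the edges as $\mathbf e=(e_1,\dots,e_m)$, in an order that is uniformly random given $(z,G,\Pi)$. If $e_l=\{u,v\}$ with $u<v$, put $E_l=(u,v,z_u-z_v)$. Let $\pi_l$ be the conditional law of $E_l$ given
\[
\cH_{l-1}=(\Pi,\mathbf d,E_1,\dots,E_{l-1}),
\]
and let $\bar\pi_l$ be the corresponding law of $e_l$.

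\emph{Step 1: reduction to a quadratic form.} The graph is independent of $z$, so $I(z;X)\le\E m\log K$. By the chain rule, $I(z;X\mid\Pi)\ge I(z;E_1,\dots,E_m\mid\cH_0)$. Given $(z,\cH_{l-1})$, the variable $E_l$ lies in $\mathcal C_z=\{(u,v,y):y=z_u-z_v\}$. So the relative entropy of its law from $\pi_l$ is at least $-\log\pi_l(\mathcal C_z)$. Using $\log x\le x-1$, we get
\begin{equation}\label{eq:quad}
I(z;X)-I(z;X\mid\Pi)\le\E\sum_{l\le m}\log\big(K\pi_l(\mathcal C_z)\big)
\le\E\sum_{l\le m}\sum_{u<v,\,y}\pi_l(u,v,y)\,\chi(z_u-z_v-y).
\end{equation}
Here $\chi(x)=K\mathbf 1\{x=0\}-1=\sum_\zeta\zeta^x$, where $\zeta$ runs over the $K-1$ nontrivial $K$th roots of unity.

\emph{Step 2: heavy pairs.} Call a pair $uv$ \emph{heavy} at time $l$ if $\bar\pi_l(uv)>n^{-3/2}$, and \emph{light} otherwise. Let $w_l$ be the total $\bar\pi_l$-mass of the heavy pairs, and put $N=\binom n2$. There are at most $n^{3/2}$ heavy pairs, so
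\[
H(\pi_l)\le\log(2K)+\log N-w_l\log(Nn^{-3/2}).
\]
On the other hand,
\[
\E\sum_{l\le m}H(\pi_l)\ge H(\mathbf e\mid\Pi,\mathbf d)\ge H(\mathbf e)-I(G;\Pi)-H(\mathbf d)\ge(\log N-1)\,\E m-M'-n .
\]
The last step uses two facts. Given $m$, the list $\mathbf e$ is uniform on at least $(N/e)^m$ values. Each $d_u$ has mean at most $1/2$, and hence entropy at most one. Combining the two displays gives $\E\sum_lw_l\le C(M'+n)/\log n$. Since $\chi\le K$, the heavy pairs contribute at most $C(M'+n)/\log n$ to \eqref{eq:quad}.

\emph{Step 3: row sums.} Define
\[
\Gamma(u,v,y)=\E\Big[\sum_{l\le m}\pi_l(u,v,y)\mathbf 1\{uv\text{ is light at time }l\}\ \Big|\ X,\Pi\Big].
\]
The order is independent of $z$ given $(X,\Pi)$. So the light pairs contribute $\E\sum\Gamma(u,v,y)\chi(z_u-z_v-y)$ to \eqref{eq:quad}. Each pair has $\Gamma$-mass at most $mn^{-3/2}$.

We claim that the pairs containing a node $u$ have total $\Gamma$-mass at most $d_u$. This is the reason for conditioning on the degrees. Given $(X,\Pi,E_1,\dots,E_{l-1})$, the probability that $u\in e_l$ is the number of unlisted edges at $u$, divided by $m-l+1$. This ratio is $\cH_{l-1}$-measurable, so it equals the $\bar\pi_l$-mass of the pairs containing $u$. Its sum over $l$ has conditional mean $\E[\sum_l\mathbf 1\{u\in e_l\}\mid X,\Pi]=d_u$, which proves the claim.

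In particular, isolated nodes carry no mass. For components $c,c'$ with at least one edge, let $g_{cc'}$ be the $\Gamma$-mass of the pairs with one end in $c$ and the other in $c'$. Let $s_{\max}$ be the largest component size. Then
\begin{equation}\label{eq:g}
\sum_{c'}g_{cc'}\le2e(c),\qquad g_{cc'}\le s_{\max}^2\,mn^{-3/2}.
\end{equation}

\emph{Step 4: light pairs.} Write $\E'$ for expectation given $(X,\Pi)$. Order the nontrivial components by decreasing number of edges, breaking ties by their roots. Fix $\zeta$, and let $\xi_c$ be $\zeta$ raised to the label of the root of $c$. For $u\in c$ and $v\in c'$, the variable $\zeta^{z_u-z_v-y}$ equals $\xi_c\bar\xi_{c'}$ times a factor of modulus one that is determined by $X$ and $y$. So the conditional contribution of $\zeta$ is at most
\begin{equation}\label{eq:light}
\sum_cg_{cc}+\sum_{c'<c}g_{cc'}\,|\E'\xi_c\bar\xi_{c'}| .
\end{equation}

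Let $\mu_c$ be the mean of $\xi_c$ given $(X,\Pi)$ and the labels of the earlier roots, and put $\eta_c=\xi_c-\mu_c$. For $c'<c$,
\[
\E'\xi_c\bar\xi_{c'}=\E'\mu_c\bar\mu_{c'}+\E'\mu_c\bar\eta_{c'} .
\]
The $\eta_c$ are orthogonal and $\E'|\eta_c|^2\le1$, so Bessel's inequality gives $\sum_{c'}|\E'\mu_c\bar\eta_{c'}|^2\le\E'|\mu_c|^2$. We apply $|ab|\le(|a|^2+|b|^2)/2$ to the product $\mu_c\bar\mu_{c'}$ and to the product $g_{cc'}\E'\mu_c\bar\eta_{c'}$. With \eqref{eq:g}, this bounds \eqref{eq:light} by
\[
\frac32\sum_ce(c)\,\E'|\mu_c|^2+\sum_cg_{cc}+\frac12\sum_{c'<c}g_{cc'}^2 .
\]
There are at most $m$ nontrivial components, and the total $\Gamma$-mass is at most $m$. So the last two sums are together at most $2s_{\max}^2m^2n^{-3/2}$. By \eqref{eq:sub} and the binomial tail of $m$, this has expectation $O(\sqrt n\log^2n)$.

By Pinsker's inequality, $|\mu_c|^2$ is at most twice the relative entropy of the conditional law of the root label of $c$ from the uniform law. The components with at least $h$ edges form an initial segment of our order, and their root labels are uniform given $X$. So the chain rule gives
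\[
\E\sum_ce(c)|\mu_c|^2=\sum_{h\ge1}\E\sum_{c:\,e(c)\ge h}|\mu_c|^2\le2\sum_{h\ge1}I(z_{\cO_h};\Pi\mid X).
\]
Summing over the $K-1$ values of $\zeta$, and adding the heavy pairs, proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:fresh}}
For a fixed set $V\subset[n]$ and a random variable $Y$, write $\df(V\mid Y)=|V|\log K-H(z_V\mid Y)$. Fix $h$ and condition on $G$. This does not change the law of $(z,S)$.

Call a component \emph{small} if it has between $1$ and $h-1$ edges. Let $Y'$ be the list of differences $z_u-z_v$ on the edges of the small components, and let $R_h$ be the set of nodes outside them. Let $V_h\subset R_h$ be the union of the components with at least $h$ edges, and let $Y''$ be the list of differences on their edges.

The vector $z_{V_h}$ is equivalent to $(Y'',z_{\cO_h})$, and $Y''$ takes $K^{|V_h|-|\cO_h|}$ values. Hence
\[
\df(\cO_h\mid Y',Y'',S)\le\df(V_h\mid Y',S).
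\]
The average of the left side over $G$ is $I(z_{\cO_h};S\mid X)$. Since $Y'$ is a function of the labels outside $R_h$, we also have
\[
\df(R_h\mid Y',S)\le\df(R_h\mid z_{[n]\setminus R_h},S)\le\df([n]\mid S)=I(z;S).
\]

Now condition only on the small components and on $|V_h|$. By symmetry, $V_h$ is a uniformly random subset of $R_h$ of that size. Han's inequality \cite{Han78} says that the average entropy per coordinate of a uniformly random subset does not increase with the size of the subset. So the average of $\df(V_h\mid Y',S)$ is at most $|V_h|/|R_h|$ times $\df(R_h\mid Y',S)$, where $0/0=0$. Therefore
\[
\sum_{h\ge1}I(z_{\cO_h};S\mid X)\le I(z;S)\ \E\sum_{h\ge1}\frac{|V_h|}{|R_h|}.
\]
The last sum is always at most $n^2$. Outside an event of exponentially small probability, $G$ has at most $n/3$ edges, and then $|R_h|\ge n/3$. Finally, $\sum_h|V_h|=\sum_ve(c(v))$ has mean at most $n$ by \eqref{eq:sub}. So the expectation is at most $3+o(1)$. \qed

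\subsection{Optimal Error Exponent under DSBM}
Algorithm 1 uses only $O(\log\log n)$ of the aggregate degree. When $d$ is larger, the remaining layers can be used for voting.

\begin{thm}\label{thm:rate}
Consider the symmetric DSBM with fixed $K$, $a_t=a$ and $b_t=b$. Suppose that $na=O(1)$, that $a-b\ge\lambda a$ for a fixed $\lambda>0$, and that $d=Tna$ satisfies $d/\log\log n\to\infty$. Then a one-pass, polynomial-time algorithm with $O(n\log d)$ bits achieves, with high probability,
\[
\err(\hat z,z)\le\exp\Big(-(1-o(1))\frac{Tn(\sqrt a-\sqrt b)^2}K\Big).
\]
In particular, it recovers the communities exactly with high probability if $Tn(\sqrt a-\sqrt b)^2\ge(1+\eta)K\log n$ for a fixed $\eta>0$.
\end{thm}

\begin{rem}
This is the minimax exponent for communities of equal size without any memory constraint; see \cite{ZZ16} for one network and \cite{PC16} for several.
\end{rem}

\begin{proof}
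Run Algorithm 1, which uses $o(T)$ layers. Condition on the event, of probability $1-o(1)$, that it makes $o(n)$ errors and that all communities have size $(1+o(1))n/K$. In the remaining layers, count the edges from each node to each estimated community, and assign the node to the community with the largest count. With high probability the $nK$ counters add up to $O(nd)$. By concavity of the logarithm, they take $O(n\log d)$ bits.

For a given node, let $N_1$ be the count for its own community and $N_2$ the count for another. These are independent sums of Bernoulli variables, with means $m_1=Tn(a+o(a))/K$ and $m_2=Tn(b+o(a))/K$. Hence
\[
\pr(N_2\ge N_1)\le\inf_{s>0}\exp\{m_2(e^s-1)+m_1(e^{-s}-1)\}=\exp\{-(\sqrt{m_1}-\sqrt{m_2})^2\}.
\]
A union bound over the other communities and Markov's inequality finish the proof.
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}
We have studied how much must be remembered about a sequence of sparse networks in order to find their common communities. At fixed contrast, the worst-case memory requirement of one-pass algorithms over the models (A1)--(A3) is of order $n+e^{-\Theta(d)}n\log n$ as $d\to\infty$. For bounded aggregate degree, the order $n\log n$ needed to store the summed graph cannot be improved in the worst case. Aggregate degree of order $\log\log n$ brings the memory down to the order of the output.

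\subsection{Future Works}
We have not determined the constant in the exponent, or its dependence on the contrast. The lower bound gives the algorithm noiseless edges, and we expect it to be loose for small $\lambda$. It would also be useful to extend that bound to all layers below the detectability threshold, and to decide whether the factor $\log\log\log n$ lost for several passes is real. Finally, Algorithm 1 uses associativity and constant memberships. We do not know the memory requirement when the layers alternate between associative and disassociative structure in an unknown way, or when the memberships drift.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:conc}}
The variables $A_{ij}$ with $i<j$ are independent, with variance at most $2w/n$. The matrix $\E A$ differs from $\Psi\bar B\Psi^\top/n$ by a diagonal matrix of norm at most $2w/n$.

(i) Let $x$ and $y$ be columns of $V$ or of $\Psi$, so that their norms are $O(\sqrt n)$. Then $x^\top Ay/n$ has variance $O(w/n)$, and its mean is within $O(w/n)$ of $x^\top\Psi\bar B\Psi^\top y/n^2$. By Chebyshev's inequality, (i) fails with probability $O(wn^{-1/3})$.

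(ii) Write $A-\E A=A^++A^-$, where $A^+$ and $A^-$ are the upper and lower triangular parts. Then
\[
\E\|A^+V\|_F^2+\E\|A^-V\|_F^2\le2w\|V\|_F^2 .
\]
Each of $A^+V$ and $A^-V$ has independent rows. Each entry is a sum of independent centred terms bounded by $\|V\|_{\max}$, with total variance at most $2w\|V\|_{\max}^2$. So its fourth moment is $O(w^2n^{4/100})$. By Chebyshev's inequality, both $\|A^\pm V\|_F^2$ are within $n^{2/3}$ of their means with probability $1-O(n^{-1/4})$. In that case $\|(A-\E A)V\|_F^2\le4w\|V\|_F^2+4n^{2/3}$. The diagonal correction contributes $o(1)$, which gives (ii).

(iii) The row sums have mean at most $2\log n$, so the first claim follows from Chernoff's bound and a union bound. Since $\sum_j\|V_{j*}\|_1\le\sqrt{Kn}\,\|V\|_F=O(n)$, the second quantity has mean $O(w|\mathcal I|)$. Its variance is $O(w\|V\|_F^2)=O(wn)$, and Chebyshev's inequality applies again. \qed

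\end{document}
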